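# Sharp limits of error control for extended Galerkin neural networks at a re-entrant corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Galerkin neural networks stop when the residual, tested against an enriched tanh network, falls below a tolerance. The known justification of this test requires a width that depends on the unknown error. We determine what the test certifies at a fixed width. The setting is the Poisson equation on a polygon with one re-entrant angle $\pi/\lambda$ and all other angles below $2\pi/3$. We use the residual weight $r^\beta$ with $0\le\beta<1+\lambda$, an $H^1$ boundary penalty, $M$ singular functions, and one hidden layer with unrestricted parameters. Up to the endpoint, we find the best Hölder exponent with which the estimator bounds the interior $H^s$ norm, $0\le s<2$, of all errors of bounded energy. It is the same for every width. A linear bound holds with a single neuron if $s<1$, $\beta<\lambda/2+1/4$ and $(M+1)\lambda>3/2$. It fails for every width if one of these inequalities is strictly reversed. For $1-\lambda<\beta\le1$, seven neurons in two hidden layers remove both corner conditions. For the Stokes channel of Ainsworth and Dong, no admissible weight gives a linear bound with one hidden layer and locally divergence-free enrichment.

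## 1. Introduction

Ainsworth and Dong [1, 2] solve a variational problem by repeatedly training a network to maximize the normalized weak residual. The maximizer becomes a new Galerkin basis function, and the maximum $\eta$ serves as an error estimator. Their extended method (xGNN) [2] treats corners by weighting a least squares functional with $r^\beta$ and adding singular functions to the network. By [2, Corollary 2.6], $\eta$ is equivalent to the energy error once the network is wide enough to approximate that error. The required width depends on the error itself.

Other analyses of neural test functions make comparable assumptions. They require a sufficiently large adversarial network [14], a Fortin-type operator [3], or the capture of a fixed fraction of the residual [15]. One can also replace the estimator by a different one, as in [7]. We ask what a small value of $\eta$ implies when no such assumption is made.

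Our first aim is to answer this question for the Poisson equation on a class of polygons containing the L-shaped domain. With one hidden layer and an $H^1$ boundary penalty, Theorem 2.1 shows that the best exponent in the bound of the interior $H^s$ error by a power of $\eta$ is

$$
\min\Big\{1,\ 2-s,\ \frac{1+\lambda-\beta}{\beta+1/2},\ \frac{(M+1)\lambda+\beta_*-1}{\beta_*+1/2}\Big\},\qquad \beta_*=\max\{\beta,\tfrac12\}.
$$

We do not decide the endpoint. In one range of parameters the width assumption can thus be dropped entirely, at the price of a weaker norm. Outside that range no fixed width suffices. For the weight $\beta=4/3$ used on the L-shaped domain in [2], the exponent in $L^2$ is $2/11$, however many singular functions are supplied.

Our second aim is to see which features of the method cause the loss. The restriction on $\beta$ persists for every boundary norm, and a stronger restriction arises for Stokes flow. For the Poisson equation with $1-\lambda<\beta\le1$, a second hidden layer removes the corner restrictions. All lower bounds are worst-case statements over the data, and integrals are evaluated exactly.

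The upper bounds use duality, as in the dual weighted residual method [4]. The closest idea known to us is that of Zhang et al. [18], who bound weak distances between probability measures by powers of a neural discriminator distance. Lemma 2.7 adapts the ridgelet and Radon representations of [5, 13]. That one hidden layer cannot localize while two can goes back at least to [6]. The new contribution is the exact effect of the corner, the weight and the enrichment on the estimator.

Section 2 proves the main theorem. Section 3 applies it to the formulations of [2] and treats Stokes flow. Section 4 concerns two hidden layers, and Section 5 concludes.

## 2. Error control at fixed width

### 2.1. The basic framework

Let $\Omega$ be a bounded, simply connected Lipschitz polygon. Its angle at the origin is $\alpha\in(\pi,2\pi)$, and its other angles are less than $2\pi/3$. In polar coordinates put

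$$
\lambda=\pi/\alpha\in(\tfrac12,1),\qquad S=\{0<\theta<\alpha\},\qquad S_\rho=S\cap B_\rho,\qquad \Psi_j=r^{j\lambda}\sin j\lambda\theta .
$$

The angle $\theta$ is continued throughout $\Omega$, so that each $\Psi_j$ is harmonic there.

Fix a nonempty smooth domain $D\Subset\Omega$. Choose $R\le1$ so that the closed discs of radius $4R$ about the vertices are disjoint, miss $\overline D$, and meet $\Omega$ in sectors, with $\Omega\cap B_{4R}=S_{4R}$. Let $\chi$ be a smooth radial cutoff, equal to one for $r\le R$ and zero for $r\ge2R$. We write $\|\cdot\|_E$ for the $L^2(E)$ norm and omit $E=\Omega$.

For $0\le\beta<1+\lambda$ and $\delta>0$ define

$$
a(u,v)=(r^\beta\Delta u,r^\beta\Delta v)+\delta(u,v)_{H^1(\partial\Omega)},\qquad |||v|||^2=a(v,v), \tag{2.1}
$$

and let $X=\{v\in H^1(\Omega):|||v|||<\infty\}$. Then $|||v|||\le C\|v\|_{H^2(\Omega)}$. The $H^1$ penalty is the computable choice recommended in [2, Example 2.2]. Other boundary norms are treated in Corollary 3.1.

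For $n\ge1$ and $M\ge0$, the test set and the estimator of an error $e=u-u_{i-1}$ are

$$
V_{n,M}=\Big\{\sum_{j=1}^n c_j\tanh(w_j\cdot x+b_j)+\sum_{j=1}^M d_j\Psi_j\Big\},\qquad
\eta(e)=\sup_{0\ne v\in V_{n,M}}\frac{a(e,v)}{|||v|||}.
$$

All parameters are unrestricted. Bounding them decreases $\eta$, so our counterexamples also apply to bounded parameters. We study the inequality

$$
\|e\|_{H^s(D)}\le C\,\eta(e)^{\kappa}\,|||e|||^{1-\kappa}\qquad\text{for all }e\in X. \tag{2.2}
$$

For $\kappa=1$, it says that the estimator is reliable with no further assumption on $e$.

**Theorem 2.1.** *Let $n\ge1$, $M\ge0$, $0\le s<2$ and $0<\kappa\le1$. With $\beta_*=\max\{\beta,1/2\}$, set*

$$
\kappa_1=2-s,\qquad \kappa_2=\frac{1+\lambda-\beta}{\beta+1/2},\qquad \kappa_3=\frac{(M+1)\lambda+\beta_*-1}{\beta_*+1/2}.
$$

*If $\kappa<\min\{\kappa_1,\kappa_2,\kappa_3\}$, then (2.2) holds with a constant independent of $n$. If $\kappa>\min\{\kappa_1,\kappa_2,\kappa_3\}$, then (2.2) fails for every constant.*

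The theorem follows from Propositions 2.4–2.6 and 2.9. We first record some facts about the solution operator $\mathcal G$ of $-\Delta$ in $H^1_0(\Omega)$.

**Lemma 2.2.** *For $\phi\in C_c^\infty(D)$, the function $w=\mathcal G\phi$ has an expansion $\sum_{j\ge1}c_j(\phi)\Psi_j$ in $S_{4R}$, and none of the functionals $c_j$ is zero. If $e\in H^1(\Omega)$ and $r^\beta\Delta e\in L^2(\Omega)$, then*

$$
(e,\phi)=(-\Delta e,w)-(e,\partial_nw)_{\partial\Omega}, \tag{2.3}
$$

$$
\|e\|_{H^2(K)}\le C_K\big(\|r^\beta\Delta e\|+\|e\|_{\partial\Omega}\big)\qquad(K\Subset\Omega). \tag{2.4}
$$

*Proof.* The expansion follows by separation of variables. Take $\zeta=\zeta_0(r)\sin j\lambda\theta$ with a nonzero, nonnegative $\zeta_0\in C_c^\infty(R,2R)$. Then

$$
(\phi,\mathcal G\zeta)=(w,\zeta)=c_j(\phi)(\Psi_j,\zeta),\qquad (\Psi_j,\zeta)>0 .
$$

Suppose $c_j=0$. Then $\mathcal G\zeta$ vanishes on $D$. By unique continuation it vanishes on the connected set $\Omega\setminus\overline{S_{2R}}$. Hence $(\Psi_j,\zeta)=(\nabla\Psi_j,\nabla\mathcal G\zeta)=0$, a contradiction.

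The expansions at the vertices give $\|r^{-\beta}w\|+\|\partial_nw\|_{\partial\Omega}\le C\|\phi\|$, since $\beta<1+\lambda$ and $\lambda>1/2$. Cutting $w$ off near the origin and passing to the limit gives $(\nabla e,\nabla w)=(-\Delta e,w)$. Also $(\nabla e,\nabla w)=(e,\phi)+(e,\partial_nw)_{\partial\Omega}$, first for smooth $e$ and then by density. This proves (2.3) and bounds $\|e\|_D$ by the right side of (2.4). Since $D$ is arbitrary, interior regularity gives (2.4). ∎

### 2.2. Errors that the estimator misses

A *ridge sum of length $n$* is a function $G(x)=\sum_{j=1}^n g_j(\omega_j\cdot x)$ with continuous profiles $g_j$. Derivatives of a network with one hidden layer are ridge sums. Such a sum is annihilated by a product of directional differences [16]. A quantitative form of this fact shows that it cannot concentrate at a re-entrant corner.

**Lemma 2.3.** *Let $S$ be any sector with opening in $(\pi,2\pi)$, and put $A_n=144n^4$. For every ridge sum $G$ of length $n$, every $\beta\ge0$ and $0<\rho\le T$,*

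$$
\|G\|_{S_\rho}^2\le A_n\frac\rho T\|G\|_{S_T}^2,\qquad \|G\|_{S_T}^2\le2\|G\|^2_{S_T\setminus S_{T/(2A_n)}}, \tag{2.5}
$$

$$
\|r^\beta G\|_{S_\rho}\le(2A_n\rho/T)^{\beta+1/2}\|r^\beta G\|_{S_T}. \tag{2.6}
$$

*Proof.* By scaling take $T=1$. For the first inequality we may assume $\rho\le1/2$. The sector is the union of two half-planes. Let $H$ be one of them, and choose unit vectors $\tau_j\perp\omega_j$ with $H+t\tau_j\subset H$ for $t\ge0$.

Let $p_\infty(t)=2n^2e^{-2n^2t}$ on $t>0$. Let $p$ be its restriction to $[0,1/(2n)]$, normalized to have integral one. Define the commuting operators

$$
P_jF(x)=\int F(x+t\tau_j)\,p(t)\,dt .
$$

We have $|1-\widehat{p_\infty}|\le1$ and $\|p-p_\infty\|_{L^1}=2e^{-n}$. A product of at most $n$ factors $I-P_j$ therefore has norm at most $(1+2e^{-n})^n<3$ on $L^2(\mathbb R^2)$. Since $\|p\|_{L^2}^2\le4n^2$, the Cauchy–Schwarz inequality on lines parallel to $\tau_j$ gives

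$$
\|P_jF\|_{B_\rho}^2\le8n^2\rho\,\|F\|_{\mathbb R^2}^2 .
$$

The operator $\prod_j(I-P_j)$ annihilates $G$. At points of $H\cap B_{1/2}$ it only uses values in $H\cap B_1$. With $F=G\,\mathbf 1_{H\cap B_1}$, telescoping gives

$$
G=\sum_{j=1}^nP_j\prod_{k<j}(I-P_k)F\qquad\text{on }H\cap B_{1/2}.
$$

Thus $\|G\|^2_{H\cap B_\rho}\le72n^4\rho\|G\|^2_{H\cap B_1}$. Adding the two half-planes proves the first inequality. The choice $\rho=1/(2A_n)$ gives the second. The second implies $\|G\|_{S_1}^2\le2(2A_n)^{2\beta}\|r^\beta G\|_{S_1}^2$, which together with the first proves (2.6). ∎

The first obstruction comes from the weight.

**Proposition 2.4.** *For small $\rho>0$ there is $e_\rho\in H_0^1(\Omega)$ with $\Delta e_\rho\in C_c^\infty(\Omega)$ such that, for all $n$ and $M$,*

$$
|||e_\rho|||=1,\qquad \|e_\rho\|_D\ge c\rho^{1+\lambda-\beta},\qquad \eta(e_\rho)\le(2A_n\rho/R)^{\beta+1/2}.
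$$

*Hence (2.2) fails for $\kappa>\kappa_2$. This remains true for any boundary inner product, any $C^2$ activation, and any enrichment by harmonic functions of finite energy.*

In particular, any number of functions $r^\mu\sin\mu\theta$ with trained exponents may be included.

*Proof.* Choose $0\le\zeta\in C_c^\infty(S_1)$ with $\|r^\beta\zeta\|_{S_1}=1$. Put $f_\rho=\rho^{-1-\beta}\zeta(\cdot/\rho)$ and $e_\rho=\mathcal Gf_\rho$, so that $|||e_\rho|||=1$. For a test function $v$, the Laplacian $\Delta v$ is a ridge sum of length $n$. Since $e_\rho$ has zero trace, (2.6) gives

$$
|a(e_\rho,v)|\le\|r^\beta\Delta v\|_{S_\rho}\le(2A_n\rho/R)^{\beta+1/2}|||v||| .
$$

Fix $\phi\in C_c^\infty(D)$ with $c_1(\phi)=1$. Then

$$
(e_\rho,\phi)=(f_\rho,\mathcal G\phi)=\rho^{1+\lambda-\beta}\Big(\int_{S_1}\zeta\Psi_1+o(1)\Big),
$$

and the integral is positive. ∎

The second obstruction comes from a missing singular function.

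**Proposition 2.5.** *Inequality (2.2) fails if $\kappa_3<\kappa\le1$.*

*Proof.* If $\beta\ge1$, then $\kappa_2\le\kappa_3$ and Proposition 2.4 applies. Assume $\beta<1$. By Hardy's inequality in $H_0^1(\Omega)$, the map $v\mapsto(r^\beta\Delta v,v|_{\partial\Omega})$ takes $X$ onto $L^2(\Omega)\times H^1(\partial\Omega)$. So $X$ is a Hilbert space.

Since $\kappa_3<1$, we have $\mu:=(M+1)\lambda<3/2$, and hence $M\le1$. Choose a sector $S'$ of opening greater than $\pi$ with $\overline{S'}\setminus\{0\}\subset S$. Choose $\zeta\in C_c^\infty(S_1')$ orthogonal to the affine functions and to $\Psi_j$ for $j\le M$, with $\int\zeta\Psi_{M+1}=1$. This is possible because the degrees $0,1,\lambda,2\lambda$ are distinct. For $\rho<R$ define

$$
\ell_\rho(v)=\rho^{\beta_*-1}\int\zeta(x)\,v(\rho x)\,dx .
$$

*Step 1: $|\ell_\rho(v)|\le C|||v|||$ on $X$.* Write $v=v_0+v_1$ with $v_0\in H_0^1(\Omega)$ and $v_1$ harmonic. The trace of $v$ has $C^{1/2}$ norm at most $C|||v|||$. The harmonic function $r^{1/2}\cos(\theta/2-\alpha/4)$ is at least $cr^{1/2}$ on $S$. The maximum principle therefore gives $|v_1-v_1(0)|\le Cr^{1/2}|||v|||$ on $S_R$. Thus $|\ell_\rho(v_1)|\le C\rho^{\beta_*-1/2}|||v|||\le C|||v|||$.

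For $v_0$, put $\nu=1-\beta_*\in(0,\lambda)$ and $m=\chi\max\{r,\epsilon\}^{-\nu}$. The angular Poincaré inequality and integration by parts give

$$
\lambda^2\|mv_0/r\|^2\le\|\nabla(mv_0)\|^2=(-\Delta v,m^2v_0)+\|v_0\nabla m\|^2 .
$$

We have $|\nabla m|\le\nu m/r$ on $S_R$, $rm\le Cr^\beta$, and $\|v_0\|\le C|||v|||$. Hence

$$
(\lambda^2-\nu^2)\|mv_0/r\|^2\le C|||v|||\,\|mv_0/r\|+C|||v|||^2 .
$$

Letting $\epsilon\to0$ yields $\|r^{\beta_*-2}v_0\|_{S_R}\le C|||v|||$. Consequently $|\ell_\rho(v_0)|\le C\rho^{\beta_*-2}\|v_0\|_{S_\rho}\le C|||v|||$.

*Step 2: $|\ell_\rho(v)|\le C\rho^{\beta_*+1/2}|||v|||$ on $V_{n,M}$.* Constants may now depend on $n$. Write $v=v_\sigma+d\Psi_1$, where $v_\sigma$ is the network and $d=0$ if $M=0$. The second inequality in (2.5), applied on $S'$, and (2.4) give

$$
\|\nabla^2v_\sigma\|_{S_R'}\le C(|||v|||+|d|).
$$

For $0<T<R$, a second use of (2.4) gives

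$$
|d|\,\|\nabla^2\Psi_1\|_{S_R'\setminus S_T'}\le C_T|||v|||+C|d|,
$$

with $C$ independent of $T$. The norm on the left tends to infinity as $T\to0$. Fixing a small $T$ gives $|d|\le C|||v|||$. The Bramble–Hilbert lemma and (2.5) now yield

$$
|\ell_\rho(v)|=|\ell_\rho(v_\sigma)|\le C\rho^{\beta_*}\|\nabla^2v_\sigma\|_{S_\rho'}\le C\rho^{\beta_*+1/2}|||v||| .
$$

*Step 3.* Let $e_\rho\in X$ be the Riesz representative of $\ell_\rho$. By the first two steps, $|||e_\rho|||\le C$ and $\eta(e_\rho)\le C\rho^{\beta_*+1/2}$. Fix $\phi\in C_c^\infty(D)$ with $c_{M+1}(\phi)=1$. Then

$$
-\big(e_\rho,\Delta(r^{2\beta}\phi)\big)=a(e_\rho,\mathcal G\phi)=\ell_\rho(\mathcal G\phi)=\rho^{\mu+\beta_*-1}(1+o(1)).
$$

Thus $\|e_\rho\|_D\ge c\rho^{\mu+\beta_*-1}$, and (2.2) forces $\kappa\le\kappa_3$. ∎

The last obstruction does not involve the corner. Its proof follows the counting method of [12], with finiteness of the VC dimension obtained as in [11].

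**Proposition 2.6.** *Inequality (2.2) fails if $2-s<\kappa\le1$. This remains true for tanh networks of any fixed depth and widths, any harmonic enrichment, and any boundary inner product.*

*Proof.* Here $1<s<2$. Divide a square $Q\Subset D$ into $N\asymp h^{-2}$ cells $x_j+h(0,1)^2$. For a nonzero $\zeta\in C_c^\infty((0,1)^2)$ and signs $\epsilon_j$, put

$$
e=h^2\sum_j\epsilon_j\,\zeta\big((\cdot-x_j)/h\big).
$$

Then $|||e|||\asymp1$, $\|e\|\asymp h^2$ and $\|\nabla e\|\asymp h$. Interpolating $H^1$ between $L^2$ and $H^s$ gives $\|e\|_{H^s(D)}\ge ch^{2-s}$.

Let $G=r^{2\beta}\Delta v_\sigma$, where $v_\sigma$ is the network part of a test function $v$. Consider the sets $\{x:\pm G(x+b)>\tau\}$ as $b$, $\tau$ and the network parameters vary. They form a family definable in the real exponential field. This field is o-minimal [17], and definable families in o-minimal structures have finite VC dimension [10]. By Sauer's lemma, the sets cut out at most $(N+1)^C$ subsets $J$ of the grid. Hoeffding's inequality and a union bound provide signs such that

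$$
\Big|\sum_{j\in J}\epsilon_j\Big|\le C\sqrt{|J|\log N}\qquad\text{for all these }J .
$$

Put $G_j=G(x_j+hy)$, and let $G_j^*$ be the decreasing rearrangement of the $|G_j|$. Integration over level sets gives

$$
\Big|\sum_j\epsilon_jG_j\Big|\le C\sqrt{\log N}\sum_jG_j^*\big(\sqrt j-\sqrt{j-1}\big)\le C\log N\Big(\sum_jG_j^2\Big)^{1/2}.
$$

Therefore

$$
|a(e,v)|=h^2\Big|\int_{(0,1)^2}\Delta\zeta(y)\sum_j\epsilon_jG_j\,dy\Big|\le Ch\log N\,\|G\|_Q .
$$

Since $\|G\|_Q\le C|||v|||$, we obtain $\eta(e)\le Ch\log(1/h)$. Let $h\to0$. ∎

### 2.3. Matching upper bounds

Throughout this subsection, $e\in X$, $|||e|||\le1$ and $\Lambda=a(e,\cdot)$. We assume that, for some $0<\varepsilon\le1$,

$$
|\Lambda(v)|\le C\varepsilon\|v\|_{H^2(\Omega)}\ \text{ for every single neuron }v,\qquad |\Lambda(\Psi_j)|\le C\varepsilon\ \text{ for }j\le\min\{M,2\}. \tag{2.7}
$$

This holds whenever $\eta(e)\le\varepsilon$. We first pass from neurons to localized test functions.

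**Lemma 2.7.** *Let $t>3$, and let $Y\in H^t(\mathbb R^2)$ be supported in a fixed ball. For $x_0\in\overline\Omega$ and $0<\rho\le1$,*

$$
\big|\Lambda\big(Y((\cdot-x_0)/\rho)\big)\big|\le C\varepsilon\rho^{-3/2}\|Y\|_{H^t}. \tag{2.8}
$$

*Proof.* The function $\psi(\tau)=\tanh(\tau+1)-\tanh(\tau-1)$ is a positive Schwartz function. There are thus $c\in(0,1]$ and a Schwartz function $\tilde\psi$ with $\widehat\psi\,\widehat{\tilde\psi}=1$ on $[-2c,2c]$. If $g\in L^1(\mathbb R)$ has spectrum in $|\xi|\le2^{k+1}$ and $h=c2^{-k}$, then

$$
g=h^{-1}\int m(b)\,\psi\big((\cdot-b)/h\big)\,db,\qquad m=g*h^{-1}\tilde\psi(\cdot/h), \tag{2.9}
$$

and $\|m\|_{L^1}\le C\|g\|_{L^1}$. Uniformly in $b$, we have $\|\tanh(w\cdot x+b)\|_{H^2(\Omega)}\le C(1+|w|)^{3/2}$. For a unit vector $\omega$, (2.7) therefore gives

$$
\big|\Lambda\big(g(\omega\cdot(x-x_0)/\rho)\big)\big|\le C\varepsilon\rho^{-3/2}2^{5k/2}\|g\|_{L^1}.
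$$

Let $(\varphi_k)_{k\ge0}$ be a dyadic partition of unity in frequency. Fourier inversion in polar coordinates reads

$$
Y(x)=\frac1{4\pi}\sum_k\int_{|\omega|=1}g_{k,\omega}(\omega\cdot x)\,d\omega,\qquad \widehat g_{k,\omega}(\xi)=\varphi_k(\xi)\,|\xi|\,\widehat Y(\xi\omega).
$$

Use $\|g\|_{L^1}\le C\|\widehat g\|_{H^1}$ and $\|xY\|_{H^t}\le C\|Y\|_{H^t}$. For $k\ge1$ these give

$$
\int\|g_{k,\omega}\|_{L^1}\,d\omega\le C\Big(2^k\int_{|\xi|\asymp2^k}\big(|\widehat Y|^2+|\nabla\widehat Y|^2\big)\Big)^{1/2}\le C2^{k(1/2-t)}\|Y\|_{H^t},
$$

where the middle integral is two-dimensional. For $k=0$, the final bound follows from the boundedness of $\widehat Y$ and $\nabla\widehat Y$. Summing $2^{k(3-t)}$ proves (2.8). The same estimates show that the representation converges absolutely in $H^2(\Omega)$, which justifies applying $\Lambda$ term by term. ∎

On the infinite sector determined by a vertex $P$, with $r_P=|x-P|$, define

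$$
\|y\|^2_{K^m_\gamma(P)}=\sum_{k\le m}\|r_P^{\,k-1-\gamma}\nabla^ky\|_{L^2}^2 .
$$

The following description of the dual solution is proved in Appendix A.

**Lemma 2.8.** *Let $1-\beta<\gamma_1<\lambda+2-2\beta$ and $\gamma_1\notin\lambda\mathbb Z$. There is $\gamma_2>3/2$ with the following property. For each $\phi\in C_c^\infty(D)$ with $\|\phi\|_{H^{-s}(\mathbb R^2)}\le1$, there is a function*

$$
z=z_0+\sum_Py_P+y+\chi(d_1\Psi_1+d_2\Psi_2)
$$

*such that $(e,\phi)=a(e,z)$ for all $e\in X$, and*

$$
\|z_0\|_{H^{4-s}(\Omega)}+\sum_P\|y_P\|_{K^4_{\gamma_2}(P)}+\|y\|_{K^4_{\gamma_1}(0)}+|d_1|+|d_2|\le C .
$$

*The sum runs over all vertices. The functions $y_P$ and $y$ are supported within $2R$ of $P$ and $0$ respectively, and $y$ vanishes on the edges.*

For large $\beta$, the function $y$ need not lie in $H^1(\Omega)$. The integrals in (2.1) are nevertheless finite, which is all we use.

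**Proposition 2.9.** *If (2.7) holds, $0<\kappa\le1$ and $\kappa<\min\{\kappa_1,\kappa_2,\kappa_3\}$, then $\|e\|_{H^s(D)}\le C\varepsilon^\kappa$.*

*Proof.* Since $\kappa<\kappa_2$, we can apply Lemma 2.8 with

$$
\gamma_1>1-\beta+\kappa(\beta+\tfrac12). \tag{2.10}
$$

By duality, it suffices to bound $\Lambda$ by $C\varepsilon^\kappa$ on each term of $z$.

*(a) The term $z_0$.* The distribution $Y\mapsto\Lambda(Y|_\Omega)$ has norm at most $C$ in $H^{-2}(\mathbb R^2)$. By (2.8) with $\rho=1$, it has norm at most $C\varepsilon$ in $H^{-t}(\mathbb R^2)$ for $t>3$. By interpolation, its norm in $H^{-2-\kappa(t-2)}$ is at most $C\varepsilon^\kappa$. Choose $t>3$ with $\kappa(t-2)\le2-s$, and apply this bound to an extension of $z_0$.

*(b) The terms $y_P$.* Let $q$ be bounded in $K^4_\gamma(P)$ and supported within $2R$ of $P$. Put $\rho_k=2^{-k}R$. A radial partition of unity gives $q=\sum_{k\ge0}q_k$, with $q_k$ supported in $\rho_k\le r_P\le3\rho_k$. After rescaling and Sobolev extension from the sector,

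$$
q_k=Y_k\big((\cdot-P)/\rho_k\big)\ \text{ on }\Omega,\qquad \operatorname{supp}Y_k\subset B_4,\qquad \|Y_k\|_{H^4}\le C\rho_k^\gamma. \tag{2.11}
$$

Thus $|\Lambda(q_k)|\le C\varepsilon\rho_k^{\gamma-3/2}$. If $\gamma>3/2$, the series converges in $H^2(\Omega)$ and $|\Lambda(q)|\le C\varepsilon$. This covers every $y_P$.

*(c) The term $y$.* If $P=0$ and $q$ vanishes on the edges, we also have $|\Lambda(q_k)|\le|||q_k|||\le C\rho_k^{\gamma+\beta-1}$. The series then converges in energy for $\gamma>1-\beta$. A geometric mean of the two bounds gives

$$
|\Lambda(q_k)|\le C\varepsilon^\kappa\rho_k^{\gamma+\beta-1-\kappa(\beta+1/2)} .
$$

For $q=y$, this is summable by (2.10).

*(d) The terms $\chi\Psi_j$, $j=1,2$.* If $j\le M$, use (2.7) for $\Psi_j$ and (2.8) for $(1-\chi)\Psi_j\in H^4(\Omega)$.

Suppose $j>M$. The function $\chi\Psi_j$ vanishes on the edges and belongs to $K^4_\gamma(0)$ for every $\gamma<j\lambda$. If $\beta\ge1/2$, the condition $\kappa<\kappa_3$ lets us apply (c). If $\beta<1/2$, that condition gives $\gamma:=\kappa+1/2<j\lambda$. When $\kappa=1$, we then have $j\lambda>3/2$ and (b) applies.

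There remains the case $\beta<1/2$ and $1/2<\gamma<3/2$. Let $b$ be the unit vector bisecting $S$. For $\rho\le R$, put $\Psi^\rho(x)=\Psi_j(x+\rho b)$. For $x\in\overline S$ and $\sigma>0$, we have $x+\sigma b\in S$ and $|x+\sigma b|\asymp r+\sigma$. Hence $|\nabla^m\Psi^\rho|\le C(r+\rho)^{\gamma-m}$ on $S_{2R}$. Use the decomposition in (b), stopped at $\rho_k\asymp\rho$, with the last piece covering the vertex. It gives

$$
|\Lambda(\chi\Psi^\rho)|\le C\varepsilon\rho^{\gamma-3/2}.
$$

The difference $\Psi_j-\Psi^\rho$ is harmonic and is $O(\rho)$ in $C^1$ on the support of $\nabla\chi$. Its gradient is bounded by $C\int_0^\rho(r+\sigma)^{\gamma-2}d\sigma$. Minkowski's inequality on the two edges gives

$$
|||\chi(\Psi_j-\Psi^\rho)|||\le C\rho+C\int_0^\rho\sigma^{\gamma-3/2}d\sigma\le C\rho^{\gamma-1/2}.
$$

With $\rho=R\varepsilon$, we conclude that $|\Lambda(\chi\Psi_j)|\le C\varepsilon^{\gamma-1/2}=C\varepsilon^\kappa$. ∎

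To obtain (2.2), normalize $|||e|||=1$ and take $\varepsilon=\eta(e)$, or let $\varepsilon\to0$ if $\eta(e)=0$. This completes the proof of Theorem 2.1.

## 3. Applications

### 3.1. Poisson equation

The analysis in [2] uses the trace space $H^{3/2}_\beta(\partial\Omega)$ of a weighted space lying between $H^2(\Omega)$ and $H^1(\Omega)$. For this norm, the threshold on $\beta$ remains sharp once the boundary residual is added to the estimator.

**Corollary 3.1.** *Replace $H^1(\partial\Omega)$ in (2.1) by a Hilbert space $W$ with $c\|v\|_{\partial\Omega}\le\|v\|_W\le C\|v\|_{H^2(\Omega)}$. Allow any harmonic enrichment of finite energy, or none. For $0<\kappa\le1$, the estimate*

$$
\|e\|_{H^s(D)}\le C\big(\eta(e)+\|e\|_W\big)^\kappa|||e|||^{1-\kappa}
$$

*holds for all $e\in H^1(\Omega)$ of finite energy if $\kappa<\min\{\kappa_1,\kappa_2\}$. It fails if $\kappa>\min\{\kappa_1,\kappa_2\}$.*

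*Proof.* The errors in Propositions 2.4 and 2.6 have zero trace, which proves the second claim. For the first, let $|||e|||=1$ and write $e=e_0+e_1$, with $e_0\in H^1_0(\Omega)$ and $e_1$ harmonic. By (2.4), $\|e_1\|_{H^s(D)}\le C\|e\|_W$. The functional associated with $e_0$ in Section 2.3 is $\Lambda(v)=(r^\beta\Delta e,r^\beta\Delta v)$. It vanishes on $\Psi_1$ and $\Psi_2$. On a neuron $v$ it is bounded by $C(\eta(e)+\|e\|_W)\|v\|_{H^2(\Omega)}$. Apply Proposition 2.9 to $e_0$ with $M=2$, for which $\kappa_3>1$. ∎

**Example 3.2.** On the L-shaped domain, $\lambda=2/3$. The condition $\beta>1-\lambda$ of [2] and the condition $\kappa_2>1$ leave the interval $1/3<\beta<7/12$. The corresponding interval is nonempty at every re-entrant angle, because $\lambda>1/2$. For $s=0$, Theorem 2.1 gives the following values.

| $\beta$ | $M$ | Supremum of valid $\kappa$ |
|---|---|---|
| $1$, as in [2, Example 3.2] | any | $4/9$ |
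| $4/3$, as in [2, Example 3.3] | any | $2/11$ |
| $1/2$ | $0$ | $1/6$ |
| $1/2$ | $1$ | $5/6$ |
| $1/2$ | $\ge2$ | $1$, attained |

**Remark 3.3.** These results translate directly to the stopping test. Write $e_i=u-u_i$, and suppose that each normalized basis function $\varphi_i$ attains at least half of $\eta(e_{i-1})$. Galerkin projection gives

$$
|||e_i|||^2\le|||e_{i-1}|||^2-a(e_{i-1},\varphi_i)^2 .
$$

The test is therefore passed within $1+|||e_0|||^2/\mathtt{tol}^2$ steps. Whenever (2.2) holds, the accepted approximation has $H^s(D)$ error at most $C\,\mathtt{tol}^\kappa|||e_0|||^{1-\kappa}$.

Conversely, take $u=e_\rho$ from Proposition 2.4 and $u_0=0$, with $(2A_n\rho/R)^{\beta+1/2}=\mathtt{tol}/2$. For small tolerances, the test accepts $u_0$ although

$$
\|u-u_0\|_D\ge c\,n^{-4(1+\lambda-\beta)}\,\mathtt{tol}^{\kappa_2}.
$$

If $\beta>\lambda/2+1/4$, certifying an error $O(\mathtt{tol})$ thus requires a width that grows at least like a power of $1/\mathtt{tol}$. This is consistent with [2, Corollary 2.6], where the width depends on the error. One may instead evaluate $|||e_i|||$ from the data and stop on that quantity, but the step count above then no longer applies.

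### 3.2. Stokes flow

In this subsection, $\Omega$ is any Lipschitz polygon with a re-entrant angle $\pi/\lambda$ at the origin. Let $\varrho=\prod_Pr_P^{\beta_P}$ with $\beta_P\ge0$, and let $\beta$ be the exponent at the origin. The energy in [2] is

$$
|||(\mathbf v,p)|||^2=\|\varrho(-\Delta\mathbf v+\nabla p)\|^2+\|\operatorname{div}\mathbf v\|_{H^1_\beta}^2+\delta\|\mathbf v\|_W^2,
$$

where $\|g\|^2_{H^1_\beta}=\|g\|^2+\|\varrho\nabla g\|^2$. The boundary norm may be arbitrary here.

Define $\eta$ by testing with pairs of finite energy. Their velocity is a tanh network with one hidden layer of $n$ neurons, plus any enrichment that is divergence-free in $S_R$. This covers corner velocities derived from stream functions, with known or trained exponents. The test pressure is unrestricted.

**Theorem 3.4.** *Let $\beta\ge1-\lambda$. For small $\rho$ there are errors $(\mathbf e,p)\in H^1_0(\Omega)^2\times L^2(\Omega)$ with*

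$$
|||(\mathbf e,p)|||\le1,\qquad \eta(\mathbf e,p)\le C(A_n\rho)^{\beta+1/2},\qquad \|\mathbf e\|\ge c\rho^{\sqrt{\beta^2+\lambda^2}} .
$$

*If also $\beta>\lambda^2-1/4$, then no bound $\|\mathbf e\|\le C\eta(\mathbf e,p)$ holds at any fixed width.*

*Proof.* Put $\nu=\sqrt{\beta^2+\lambda^2}-\beta$ and $q=\chi r^\nu\cos\lambda\theta$. Then $\partial_nq=0$ on the edges, and $\operatorname{div}(r^{2\beta}\nabla q)=0$ in $S_R$. Near the origin write $\varrho^2=r^{2\beta}b$, with $b$ smooth and positive. The function

$$
\phi=q-\operatorname{div}(\varrho^2\nabla q)
$$

equals $q-r^{2\beta}\nabla b\cdot\nabla q$ in $S_R$. Since $\nu>0$ and $2\beta+\nu>\beta+\lambda\ge1$, we have $\phi\in H^1(\Omega)$. Integration by parts gives $(g,q)_{H^1_\beta}=(g,\phi)$ for all $g\in H^1_\beta$. Indeed, a cutoff at radius $\epsilon$ contributes an extra term $O(\epsilon^{2\beta+\nu-1}\|g\|)$, which tends to zero.

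Define $g\in H^1_\beta$ by

$$
(g,v)_{H^1_\beta}=\frac{(\varrho\nabla q,\varrho\nabla v)_{S_\rho}}{\|\varrho\nabla q\|_{S_\rho}}\qquad\text{for all }v\in H^1_\beta .
$$

Then $\|g\|_{H^1_\beta}\le1$, and the choice $v=1$ gives $\int g=0$. Let $(\mathbf e,p)$ be the weak Stokes solution with zero force, zero boundary values and $\operatorname{div}\mathbf e=g$. Its energy is at most one.

Its energy product with a test pair is $(g,\operatorname{div}\mathbf v)_{H^1_\beta}$, which is bounded by $\|\varrho\nabla\operatorname{div}\mathbf v\|_{S_\rho}$. In $S_R$, the components of $\nabla\operatorname{div}\mathbf v$ are ridge sums of length $n$. Hence (2.6) gives the bound on $\eta$. Finally,

$$
-(\mathbf e,\nabla\phi)=(g,\phi)=(g,q)_{H^1_\beta}=\|\varrho\nabla q\|_{S_\rho}\ge c\rho^{\beta+\nu}.
$$

The last assertion follows because $\sqrt{\beta^2+\lambda^2}<\beta+1/2$ exactly when $\beta>\lambda^2-1/4$. ∎

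**Example 3.5.** The channel with a triangular cavity in [2, Example 3.5] has re-entrant angle $\pi+\arctan3$. Thus $1-\lambda<0.29$ and $\lambda^2-1/4<0.27$. The leading velocity exponent is approximately $0.5822$, so the hypothesis of [2, Theorem 3.4] requires $\beta>0.41$. Theorem 3.4 above therefore excludes a linear bound for every weight admissible there.

## 4. Error control with two hidden layers

We return to the setting of Section 2.1. Both corner obstructions came from Lemma 2.3, which concerns one hidden layer.

**Theorem 4.1.** *Let $1-\lambda<\beta\le1$ and $M\ge0$. Define $\eta$ using tanh networks with two hidden layers of fixed widths at least $4$ and $3$. For $0<\kappa\le1$, inequality (2.2) holds if $\kappa<2-s$ and fails if $\kappa>2-s$. In particular, for $s<1$ we have $\|e\|_{H^s(D)}\le C\eta(e)$ without enrichment.*

*Proof.* Proposition 2.6 gives the negative statement. For the positive one, let $|||e|||=1$, $\Lambda=a(e,\cdot)$, and $\eta(e)\le\varepsilon\le1$ with $\varepsilon>0$. With $\psi$ from Lemma 2.7, put $A=\psi(x_1)$, $B=\psi(x_2)$ and

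$$
\Phi(x)=\tanh A+\tanh B-\tanh(A+B)=\tanh A\,\tanh B\,\tanh(A+B).
$$

The first expression is a network of widths $(4,3)$. The second shows that $\Phi$ is a positive Schwartz function. Its translates and dilates are test functions, and for $0<\ell\le1$,

$$
|||\Phi((\cdot-x')/\ell)|||\le C\ell^{-1}\min\{1,(\ell+|x'|)^\beta\}+C\ell^{-1/2}. \tag{4.1}
$$

Let $Y$ be as in Lemma 2.7. Apply the two-dimensional version of (2.9) to its dyadic frequency pieces. With $h_k=c2^{-k}$, this gives

$$
Y=\sum_kh_k^{-2}\int m_k(b)\,\Phi\big((\cdot-b)/h_k\big)\,db,
$$

$$
\int(1+|b|)\,|m_k(b)|\,db\le C\|\varphi_k\widehat Y\|_{H^3}\le C2^{-kt}\|Y\|_{H^t}.
$$

Use (4.1) with $\ell=\rho h_k$ and $x'=x_0+\rho b$, and sum over $k$. For general $x_0$ we obtain (2.8), even with $\rho^{-1}$ in place of $\rho^{-3/2}$. For $x_0=0$, since $\beta\le1$, we obtain

$$
|\Lambda(Y(\cdot/\rho))|\le C\varepsilon\big(\rho^{\beta-1}+\rho^{-1/2}\big)\|Y\|_{H^t}. \tag{4.2}
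$$

Apply Lemma 2.8 with $\max\{1-\beta,1/2\}<\gamma_1<\lambda$. Steps (a) and (b) of Proposition 2.9 bound the contributions of $z_0$ and the $y_P$. The remaining function $y+\chi(d_1\Psi_1+d_2\Psi_2)$ is bounded in $K^4_{\gamma_1}(0)$ and vanishes on the edges. By (2.11) and (4.2), its contribution is at most

$$
C\varepsilon\sum_k\rho_k^{\gamma_1}\big(\rho_k^{\beta-1}+\rho_k^{-1/2}\big)\le C\varepsilon .\qquad∎
$$

## 5. Conclusions

For the Poisson formulation (2.1), we have determined how much interior error control remains when the width of the test network is fixed.

- With one hidden layer, the optimal exponent is the same for one neuron as for any fixed number of neurons.
- A linear bound limits the weight from above and requires every singular function with exponent below $3/2$.
- For $1-\lambda<\beta\le1$, two hidden layers remove both requirements. They do not recover the loss of one derivative.

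We have not decided the endpoint $\kappa=\min\{\kappa_1,\kappa_2,\kappa_3\}$. For Stokes flow we have proved only the obstruction, without a matching upper bound.

## Appendix A. The dual solution

We use Kondrat'ev's theorem [8; 9, Chapter 6] in the following form. On an infinite sector of angle $\pi/\lambda_P$, suppose that $\gamma$ is not a nonzero integer multiple of $\lambda_P$. Then $-\Delta$ is an isomorphism from the functions in $K^4_\gamma$ that vanish on the sides onto $K^2_{\gamma-2}$.

*Proof of Lemma 2.8.* Write the angle at $P$ as $\pi/\lambda_P$. Thus $\lambda_0=\lambda$, and $\lambda_P>3/2$ for $P\ne0$. Let $\chi_P=\chi(\cdot-P)$. Choose $\gamma_2\ne2\lambda$ with

$$
\tfrac32<\gamma_2<\min\{1+\lambda,\ \min_{P\ne0}\lambda_P\}.
$$

Then $\gamma_2<3\lambda$. All bounds below are uniform in $\phi$.

Let $w=\mathcal G\phi$. Since $|(w,f)|=|(\phi,\mathcal Gf)|\le C\|\mathcal Gf\|_{H^2(D)}\le C\|f\|$, we have $\|w\|\le C$. By local regularity, $w$ is bounded in $H^{2-s}$ near $\overline D$. Away from $\overline D$ and the vertices, it is bounded in every $C^m$ up to the boundary. Separation of variables gives $|\nabla^mw|\le C_mr_P^{\lambda_P-m}$ for $r_P\le3R$.

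Let $h\in H^2(\partial\Omega)$ solve $\delta(h-h'')=-\partial_nw$, periodically in arclength, and put $F=r^{-2\beta}w$. By (2.3), we have $(e,\phi)=a(e,z)$ as soon as

$$
-\Delta z=F\ \text{ in }\Omega,\qquad z=h\ \text{ on the edges}. \tag{A.1}
$$

We first solve (A.1) near each vertex. The two edges at $P$ are not collinear. Hence there is an affine function $p_P$ that matches $h(P)$ and both one-sided tangential derivatives of $h$. On each of these edges, the equation for $h$ gives

$$
|\partial_r^m(h-p_P)|\le Cr_P^{1+\lambda-m},\qquad m\le4 .
$$

Interpolating linearly in the angle extends $h-p_P$ to a function $q_P$ with $|\nabla^mq_P|\le Cr_P^{1+\lambda-m}$ for $m\le4$. In particular, $\chi_Pq_P$ is bounded in $K^4_{\gamma_2}(P)$.

Near the origin, $|\nabla^mF|\le Cr^{\lambda-2\beta-m}$. Thus $\chi F$ is bounded in $K^2_{\gamma_1-2}(0)$. For $P\ne0$, the function $\chi_PF$ is bounded in $K^2_{\gamma_2-2}(P)$. Kondrat'ev's theorem provides $\tilde y\in K^4_{\gamma_1}(0)$ and $\tilde y_P\in K^4_{\gamma_2}(P)$, of bounded norm and vanishing on the sides, such that

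$$
-\Delta\tilde y=\chi F,\qquad -\Delta\tilde y_0=\chi\Delta q_0,\qquad -\Delta\tilde y_P=\chi_P(F+\Delta q_P)\quad(P\ne0).
$$

The function

$$
\tilde z=\chi\tilde y+\sum_P\chi_P(p_P+q_P+\tilde y_P)
$$

satisfies (A.1) within distance $R$ of every vertex.

The remaining data $F+\Delta\tilde z$ and $h-\tilde z|_{\partial\Omega}$ vanish in those neighbourhoods. They are bounded in $H^{2-s}(\Omega)$ and edgewise in $H^{7/2}$, respectively, and the first is bounded in $H^2$ away from $\overline D$. Let $z'\in H^1(\Omega)$ solve the Dirichlet problem with these data. Away from the vertices, $z'$ is bounded in $H^{4-s}$. Away from both the vertices and $\overline D$, it is bounded in $H^4$.

Within distance $R$ of a vertex, $z'$ is a harmonic sine series. Hence $\chi_Pz'$ is bounded in $K^4_{\gamma_2}(P)$ for $P\ne0$. At the origin, its first two coefficients $d_1,d_2$ are bounded. Since $\gamma_2<3\lambda$, the function $\chi(z'-d_1\Psi_1-d_2\Psi_2)$ is bounded in $K^4_{\gamma_2}(0)$.

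Now $z=\tilde z+z'$ solves (A.1). Put

$$
y=\chi\tilde y,\qquad z_0=\Big(1-\sum_P\chi_P\Big)z'+\sum_P\chi_Pp_P .
$$

After $\chi(d_1\Psi_1+d_2\Psi_2)$ is separated, the terms left at each vertex $P$ form $y_P$. ∎
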